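# Stochastic Proximal Kernel PCA with Unbiased $O(n)$-Query Estimates Has Worst-Case Working Rank $\tilde\Theta(n^{1/3})$

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang et al. (2016) solve kernel PCA by applying stochastic proximal gradient descent to unbiased low-rank estimates of the $n\times n$ kernel matrix. The factors they store take space $n$ times the *working rank*, which is the rank of the iterate plus the rank of the estimate. We determine the worst-case order of this rank, up to logarithmic factors, when the kernel has unit diagonal, each iteration reads $O(n)$ of its entries, and the threshold is a fixed fraction (below $1/4$) of the trace. Consider any polynomially bounded unbiased estimator that sees only kernel entries and is called independently in each iteration. It may be adaptive and nonlinear. We prove that there is a kernel matrix with a rank-one solution on which every convergent step size schedule has long-run average working rank $\Omega(n^{1/3}/\log^4 n)$. Conversely, sampling one column per iteration with the standard step sizes gives $O(n^{1/3})$ on every such kernel. The factored implementation therefore needs $\tilde\Theta(n^{4/3})$ space in this model, and no choice of estimator makes it linear.

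## Introduction

Kernel Principal Component Analysis (PCA) extracts nonlinear features from the leading eigenpairs of a kernel matrix $K\in\mathbb R^{n\times n}$ (Schölkopf, Smola, and Müller 1998). For large $n$, the matrix does not fit in memory. Zhang et al. (2016) avoid forming it by computing $\widehat K=\mathcal D_\lambda[K]$, where $\mathcal D_\lambda$ replaces each singular value $\sigma$ by $\max(\sigma-\lambda,0)$. Their algorithm is Stochastic Proximal Gradient Descent (SPGD), driven by low-rank random matrices $\xi$ with $\mathrm E[\xi]=K$. They obtain $\xi$ from random features for special kernels and from sampled columns for general kernels.

The algorithm converges at an $O(1/T)$ rate, and its cost per iteration is described as linear in $n$. That description requires the rank of the iterates to stay bounded as $n$ grows. The evidence is experimental and uses random Fourier features, and a companion paper leaves a rank bound open (Zhang et al. 2015). We show that for general kernels the rank cannot stay bounded, for the following reason.

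> Shrinkage removes a fixed amount of nuclear norm per unit of rank. An estimate that is exactly unbiased and reads few entries must bring in a large amount of nuclear norm, even after any small subspace is projected out.

Our model allows every polynomially bounded unbiased estimator that reads at most $q\ge n$ entries per independent call. With $\lambda$ a fixed fraction of $n$, we prove that a convergent run has worst-case average working rank $\tilde\Omega(n/q^{2/3})-O(1)$, even when $\widehat K$ has rank one. We also prove an $O(n^{1/3})$ upper bound for single-column sampling with the standard step sizes. Thus at $q=O(n)$, the simplest sampler of Zhang et al. is optimal up to logarithms. Importance sampling, adaptive pivoting and control variates computed within the budget cannot improve its exponent.

The lower bound has two main parts. First, we construct a random kernel with two latent dimensions, $q^{1/3}$ and $q^{2/3}$ up to logarithms, which hides a small entrywise perturbation from every pattern of queries. Second, we handle the fact that the iterate has learned about $K$, so that its singular subspaces can absorb part of the noise. We do this by bounding a product of successively deflated estimates from both sides.

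## Related Work

We first discuss the query complexity of kernel methods, and then the rank of stochastic iterates.

### Kernel PCA

Lower bounds on kernel evaluations are known for kernel learning (Cesa-Bianchi, Mansour, and Shamir 2015), low-rank approximation (Musco and Woodruff 2017), and ridge regression and clustering (Fernandez, Woodruff, and Yasuda 2019). They concern the total number of queries needed for a given accuracy. Here the total is unlimited, and the obstacle is exact unbiasedness within each call. Biased approximations, such as those of the Nyström method, are not subject to our bound.

Optimal unbiased low-rank approximations are known when the whole matrix is available (Benzing et al. 2019; Barnes, Cameron, and Howard 2025). With such access, a kernel matrix of unit diagonal has a rank-one unbiased estimate of nuclear norm $n$. Our proof shows that with $O(n)$ queries, the worst-case expected nuclear norm is $\tilde\Omega(n^{4/3})$.

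### Stochastic Optimization

Three earlier lines of work address the rank of the iterates.

1. Avron et al. (2012) enforce low rank by truncation, which changes the algorithm.
2. Arora and Marinov (2019) and Garber (2020) prove that projected stochastic methods keep a low rank under eigengap conditions, with large mini-batches and suitable initialization.
3. Poon, Liang, and Schönlieb (2018) show that proximal SGD can fail to identify the structure of the solution.

To our knowledge, neither a rank lower bound valid for all unbiased query estimators nor the worst-case rank under column sampling was known.

## Main Results

This section defines the model, states the two bounds, and then describes two ways around the lower bound.

### Formulation

Let $\mathcal K_n$ be the set of positive semidefinite $n\times n$ matrices with unit diagonal. Fix $\tau\in(0,1/4)$ and $\alpha\ge2$, and put $\lambda=\tau n$, so that $\operatorname{rank}\widehat K\le1/\tau$. We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the spectral (or Euclidean), Frobenius and nuclear norms. Hidden constants may depend on $\tau$ and $\alpha$, and a tilde hides powers of $\log n$.

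A **$q$-estimator** is a measurable randomized procedure that adaptively reads at most $q$ entries of $K$ and returns $\xi\in\mathbb R^{n\times n}$, such that
$$\mathrm E[\xi]=K\quad\text{and}\quad\|\xi\|_F\le n^\alpha\qquad\text{for every }K\in\mathcal K_n .$$
Given independent calls $\xi_1,\xi_2,\dots$, SPGD starts from $Z_1=0$ and sets
$$Z'_{t+1}=(1-\eta_t)Z_t+\eta_t\xi_t,\qquad Z_{t+1}=\mathcal D_{\eta_t\lambda}[Z'_{t+1}].$$
A *schedule* is a deterministic sequence $\eta_t\in(0,1]$ with $\eta_1=1$. The *standard schedule* is $\eta_t=2/(t+1)$. This is the schedule of Zhang et al. (2016) without their first step, whose result is erased by their second.

Let $a_t=\operatorname{rank}\xi_t$ and $r_t=\operatorname{rank}Z_t$. The factors used in iteration $t$ occupy $\Theta(n(a_t+r_t))$ space. We study the average working rank
$$\bar r_T=\sum_{t=1}^Tw_t\,\mathrm E[a_t+r_t],\qquad w_t=\eta_t\prod_{s=t+1}^T(1-\eta_s).$$
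The weights sum to one, so a lower bound on $\bar r_T$ also bounds the peak. For the standard schedule, $w_t=2t/(T(T+1))$.

### Theoretical Guarantees

**Theorem 1** *There is $n_0(\tau,\alpha)$ with the following property. For all $q\ge n\ge n_0$ and every $q$-estimator, there is $K\in\mathcal K_n$ with $\operatorname{rank}\widehat K=1$ such that, for every schedule and every $T$,*
$$\bar r_T\ \ge\ \frac{n}{4q^{2/3}\ln^4n}-\frac2\tau-\frac{\mathrm E\|Z_{T+1}-\widehat K\|_*}{2\lambda}.$$

The last term vanishes whenever the algorithm converges in mean, as it does under the standard schedule. Indeed, $\widehat K=\mathcal D_{\eta\lambda}[(1-\eta)\widehat K+\eta K]$ and shrinkage is nonexpansive, which gives the usual bound $\mathrm E\|Z_{T+1}-\widehat K\|_F^2\le\mathrm E\|\xi-K\|_F^2\sum_tw_t^2$.

High accuracy is not needed for the theorem to apply. If merely $\mathrm E\|Z_{T+1}-\widehat K\|_F^2\le n^2$, the last term is at most $(\mathrm Er_{T+1}+1)^{1/2}/(2\tau)$. In that case either $\bar r_T$ or the final rank is large.

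**Theorem 2** *Let $n\ge64/\tau^4$, and let $\xi=nK\mathbf e_i\mathbf e_i^\top$ with $i$ uniform in $[n]$. Under the standard schedule, for every $K\in\mathcal K_n$ and every $T$,*
$$\bar r_T\le10\left\lceil(n/\tau^2)^{1/3}\right\rceil+1 .$$

No eigengap or eigenvalue decay is assumed. The two theorems have the following immediate consequence.

**Corollary 1** *For the standard schedule, let $R^*(n,q)$ be the infimum over $q$-estimators of $\sup_{K\in\mathcal K_n}\limsup_T\bar r_T$. If $n\le q=O(n)$, then*
$$\Omega(n^{1/3}/\log^4n)\le R^*(n,q)\le O(n^{1/3}).$$
*For all $q\ge n$ we have $q+nR^*(n,q)=\tilde\Omega(n^{6/5})$, and $R^*(n,q)=O(1)$ requires $q=\tilde\Omega(n^{3/2})$.*

The proofs are in the supplementary material, and they adapt several known ideas. Counting the mass removed by shrinkage is familiar from Frequent Directions (Liberty 2013). Products of residuals and determinants appear in volume sampling (Deshpande et al. 2006). Testing an unbiased estimate against a score is the Cramér–Rao and van Trees method (Gill and Levit 1995). Wishart matrices were used for query lower bounds by Braverman et al. (2020), and the reduction of a spectral norm to flat vectors is in the spirit of Bilu and Linial (2006).

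### Implementation Issues

Theorem 1 assumes that the kernel is a black box, and it charges for the rank of $\xi_t$. The next observation shows that both conditions are needed.

**Proposition 1** *Let $K\in\mathcal K_n$ with $n\ge4$, and take any schedule.*

1. *If $\mathrm E\|\xi\|_*\le n$, then $\sum_tw_t\mathrm Er_{t+1}\le1/\tau$.*
2. *Let $\xi=\frac{n^2}q\sum_{p=1}^qK_{i_pj_p}\mathbf e_{i_p}\mathbf e_{j_p}^\top$, with independent uniform indices and $q=\lceil48\tau^{-2}n\ln n\rceil$. Then $\sum_tw_t\mathrm Er_{t+1}\le4/\tau$.*

The first case covers random Fourier features, which use the coordinates of the data. It accounts for the small ranks in the experiments of Zhang et al. (2016). The second case is entrywise sparsification, as in Achlioptas, McSherry, and Schölkopf (2002). Here $\xi$ may have large rank but can be stored as a sparse matrix, so the estimate and the iterate together take $O(n\log n)$ space on average. The shrinkage step then needs an iterative solver in place of QR factorization, and we do not analyze its running time.

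## Conclusions

With independent, polynomially bounded unbiased estimates built from $O(n)$ kernel entries, the factored implementation of SPGD needs $\tilde\Theta(n^{4/3})$ average space in the worst case. Single-column sampling attains this order. For budgets polynomially larger than $n$, we have not shown that Theorem 1 is tight. Estimators that keep information between calls are also outside its scope.

## Supplementary Material

### Proof of Theorem 1

Throughout, $n$ is large, and $c$ denotes constants that depend only on $\tau$ and $\alpha$. Define
$$\psi_K(k)=\min_{U,V}\ \mathrm E\left\|(I-UU^\top)\,\xi\,(I-VV^\top)\right\|_*,$$
where $U$ and $V$ each have at most $k$ orthonormal columns and may depend on $K$. This function is nonincreasing in $k$. Set
$$\ell=\lceil\ln n\rceil,\quad d=\lceil q^{1/3}\rceil,\quad k=\left\lfloor\frac n{d^2\ell^4}\right\rfloor,\quad N=k\ell^2,\quad L=n^{\alpha+1}.$$
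If $k=0$, the claimed bound is negative and the all-ones matrix suffices. So assume $k\ge1$. Then $\|\xi\|_*\le L$, and
$$n\le q\le d^3,\quad d^2\le n/\ell^4,\quad Nq\le nd/\ell^2,\quad kN=o(n),\quad n^{O(1)}L^N=e^{o(d)}.\tag{1}$$

We will find $K\in\mathcal K_n$ with $\operatorname{rank}\widehat K=1$ and $\psi_K(k)\ge\lambda k$. Since $k\ge n/(2q^{2/3}\ln^4n)-1$, the theorem then follows from the first lemma.

**Lemma 1** *If $\psi_K(k)\ge\lambda k$, then $\bar r_T\ge k/2-1/\tau-\mathrm E\|Z_{T+1}-\widehat K\|_*/(2\lambda)$.*

*Proof.* Let $Z_t=U\Sigma V^\top$ be a compact SVD. By duality of the nuclear and spectral norms,
$$\|Z'_{t+1}\|_*\ge\langle UV^\top,Z'_{t+1}\rangle+\eta_t\|(I-UU^\top)\xi_t(I-VV^\top)\|_* .$$
Since $\|K\|_*=n$, the mean of the right side given $Z_t$ is at least $(1-\eta_t)\|Z_t\|_*+\eta_t(\psi_K(r_t)-n)$. Monotonicity and nonnegativity give $\psi_K(r_t)\ge\lambda(k-r_t)$. Shrinkage removes at most $\eta_t\lambda(a_t+r_t)$ of nuclear norm. Hence
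$$\mathrm E\|Z_{t+1}\|_*\ge(1-\eta_t)\mathrm E\|Z_t\|_*+\eta_t\big(\lambda k-n-2\lambda\mathrm E[a_t+r_t]\big).$$
Unrolling gives $\mathrm E\|Z_{T+1}\|_*\ge\lambda k-n-2\lambda\bar r_T$. Finally, $\|\widehat K\|_*\le n$. ∎

#### A product of deflated estimates

Call the estimator $N$ times with independent random seeds. Starting from $\Pi_1=\Pi'_1=I$, define
$$\zeta_t=\Pi_t\xi_t\Pi'_t,\qquad F_t=\prod_{s\le t}\|\zeta_s\|_*,\qquad F_0=1.$$
Let $\hat\zeta_t$ be the SVD of $\zeta_t$ truncated to rank at most $2k$, with ties broken by a fixed rule. Let $P_t$ and $P'_t$ project onto its column and row spaces. Put $\Pi_{t+1}=\Pi_t-P_t$ and $\Pi'_{t+1}=\Pi'_t-P'_t$. These are orthogonal projectors of corank at most $2kN=o(n)$.

**Lemma 2** *For every $K\in\mathcal K_n$, $\ \mathrm EF_N\le\big(c(\psi_K(k)+1)\big)^N$.*

*Proof.* Let $U,V$ attain $\psi_K(k)$. Put $\xi_t^\perp=(I-UU^\top)\xi_t(I-VV^\top)$, $e_t=\|\xi_t^\perp\|_*+2$ and $\varepsilon=1/L$. Dropping the index $t$,
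$$\zeta=\Pi\xi^\perp\Pi'+(\Pi U)\,U^\top\xi\Pi'+\Pi(I-UU^\top)\xi V\,(\Pi'V)^\top .$$
Delete the singular values below $\varepsilon$ from $\Pi U$ and $\Pi'V$, and let $\mathcal U,\mathcal V$ be the remaining column spaces. This changes each of the last two terms by at most $\varepsilon L=1$ in nuclear norm. So $\zeta$ is within nuclear distance $e_t$ of a matrix $\zeta^0$ of rank at most $2k$ with $P_{\mathcal U^\perp}\zeta^0P_{\mathcal V^\perp}=0$. It follows that
$$\|\zeta-\hat\zeta\|_*\le e_t,\qquad\|P_{\mathcal U^\perp}\hat\zeta P_{\mathcal V^\perp}\|_*\le2e_t .$$

Call the step *ordinary* if $\|P_{\mathcal U}P_t\|^2\le3/4$ and $\|P_{\mathcal V}P'_t\|^2\le3/4$. In that case, $P_{\mathcal U^\perp}$ preserves at least half the length of each vector in the column space of $\hat\zeta$, and $P_{\mathcal V^\perp}$ does the same on its row space. Thus $\|\hat\zeta\|_*\le8e_t$ and $\|\zeta\|_*\le9e_t$.

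Suppose instead that $\|P_{\mathcal U}P_t\|^2>3/4$. Some unit vector $z\in\mathcal U$ has $\|P_tz\|^2>3/4$, and we can write $z=\Pi_tUy$ with $\|y\|\le1/\varepsilon$. For $\Sigma_t=\varepsilon^2I+U^\top\Pi_tU$, we have
$$y^\top\Sigma_ty\le2,\qquad y^\top(\Sigma_t-\Sigma_{t+1})y=\|P_tz\|^2>3/4 .$$
Since $\Sigma_{t+1}\preceq\Sigma_t$ at every step, this gives $\det\Sigma_{t+1}\le\frac58\det\Sigma_t$. The determinant stays in $[\varepsilon^{2k},2^k]$, so this case occurs $O(k\ell)$ times. The same holds on the side of $V$.

Each step that is not ordinary contributes a factor of at most $L$. Therefore $F_N\le L^{O(k\ell)}\prod_t9e_t\le c^N\prod_te_t$. The $e_t$ are independent with mean $\psi_K(k)+2$. ∎

#### A random kernel matrix

Let $D_1=d\ell^2$, $D_2=d^2\ell^2$ and $\delta=1/(12\sqrt n)$. Let $X\in\mathbb R^{n\times D_1}$ and $Y\in\mathbb R^{n\times D_2}$ have rows $x_i$ and $y_i$, and let $W$ be symmetric with zero diagonal. All free entries of $X,Y,W$ are independent standard Gaussians. Define $M_{ii}=1$ and
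$$M_{ij}=\frac14+\frac{\langle x_i,x_j\rangle}{8D_1}+\frac{\langle y_i,y_j\rangle}{8D_2}+\delta W_{ij}\qquad(i\ne j).$$
We run all $N$ calls on the same matrix $M$. Outside $\mathcal K_n$, the estimator is made to stop and return $0$ if it is undefined or would exceed its query or norm bound.

Let $Q_t$ be the graph on $[n]$ whose edges are the off-diagonal pairs read in the first $t$ calls. For a graph $Q$, let $G^Q$ be the matrix $G$ with all positions outside $Q$ set to zero. Sets in subscripts select rows and columns, and $+$ denotes the pseudoinverse.

For integers $s\ge1$ with $2^{s-1}<d$, put $\Delta_s=2^{s+1}d$ and $m_s=\lceil4d^2/2^s\rceil$. Then
$$2d\le m_s\le2d^2,\qquad m_s\Delta_s\le16d^3 .$$

**Lemma 3** *There is an event $\mathcal E$ of probability at least $1-e^{-d}$ on which the following hold for all $t\le N$ and all such $s$.*

*(a) $M\in\mathcal K_n$, $\operatorname{rank}\mathcal D_\lambda[M]=1$, and all entries of $X,Y,W$ have absolute value at most $n$.*

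*(b) $\sigma_{\min}(X_S)\ge\sqrt{D_1}/2$ for all $|S|\le2d$, and $\sigma_{\min}(Y_H)\ge\sqrt{D_2}/2$ for all $|H|\le4d^2$.*

*(c) If $A,H$ are disjoint, $|A|\le m_s$ and $|H|\le2m_s$, then $\|Y_AY_H^+\|\le\beta_s:=c\sqrt{m_s\ell/D_2}$.*

*(d) If $\Delta\ge d$, every submatrix of $W^{Q_t}$ with at most $\Delta$ positions of $Q_t$ in each row and column has norm at most $c\ell^{3/2}\sqrt\Delta$.*

*(e) If $A,H$ are as in (c), and $A\times H^c$ has at most $\Delta_s$ positions of $Q_t$ in each row and column, then $\|W^{Q_t}_{A,H^c}Y_{H^c}Y_H^+\|\le c\ell\sqrt d$.*

*Proof.* We show that each part fails with probability $o(e^{-d})$. We use two standard facts (Davidson and Szarek 2001). The singular values of a standard Gaussian $a\times b$ matrix with $a\le b$ lie within $\sqrt a+x$ of $\sqrt b$, except with probability $2e^{-x^2/2}$. Also, $\|W\|\le3\sqrt n$, except with probability $e^{-\Omega(n)}$.

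(a) We may assume the entrywise bound, together with $\|x_i\|^2\le2D_1$, $\|y_i\|^2\le2D_2$ and $\|X\|,\|Y\|,\|W\|\le3\sqrt n$. Then
$$M=\tfrac14\mathbf1\mathbf1^\top+\frac{XX^\top}{8D_1}+\frac{YY^\top}{8D_2}+\delta W+\Theta,$$
where $\Theta$ is diagonal with entries in $[1/4,3/4]$, and $\|\delta W\|\le1/4$. So $M-\frac14\mathbf1\mathbf1^\top$ is positive semidefinite with norm $O(n/D_1)=o(n)$. Since $0<\tau<1/4$, exactly one eigenvalue of $M$ exceeds $\lambda$.

(b) There are $e^{O(d\ell)}$ sets $S$, each failing with probability $e^{-\Omega(d\ell^2)}$. The argument for $H$ is the same with $d^2$ in place of $d$.

(c) Let $O_H$ have orthonormal columns spanning the rows of $Y_H$. Given $Y_H$, the matrix $Y_AO_H$ is standard Gaussian of size $|A|\times|H|$. A union bound over the $e^{O(m_s\ell)}$ pairs gives $\|Y_AO_H\|\le c\sqrt{m_s\ell}$. Now use $\|Y_AY_H^+\|\le\|Y_AO_H\|/\sigma_{\min}(Y_H)$ and (b).

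For the remaining parts, condition on the seeds and on $X,Y$ satisfying (b) and (c). Every newly read pair reveals a fresh standard Gaussian entry of $W$. For a fixed matrix $G$, the sum $\langle G,W^{Q_t}\rangle$ is therefore a martingale with conditionally Gaussian increments and quadratic variation at most $2\|G^{Q_t}\|_F^2$. The exponential supermartingale gives, for $b,x>0$,
$$\Pr\left[\langle G,W^{Q_t}\rangle>2b\sqrt x,\ \ \|G^{Q_t}\|_F\le b\right]\le e^{-x}.\tag{2}$$

(d) Apply (2) to every $G=uv^\top$ with $u,v\in\{0,\pm1\}^n$, and to every integer $b^2\le n^2$. If the support sizes are $p,p'$, take $x=c(\max(p,p')\ell+d)$, which pays for the union bound. When $u,v$ are supported on the rows and columns of the submatrix in question,
$$\|G^{Q_t}\|_F^2\le\min\{\Delta\min(p,p'),\ pp'\}.$$
Hence $u^\top W^{Q_t}v\le c\sqrt{\Delta\ell+d}\,\|u\|\|v\|$.

Now take any unit vector, with sorted absolute coordinates $z_1\ge z_2\ge\cdots$. It is a nonnegative combination of normalized $\{0,\pm1\}$ vectors on its support, with total weight
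$$\sum_p(z_p-z_{p+1})\sqrt p=\sum_pz_p(\sqrt p-\sqrt{p-1})\le\sqrt{1+\ln n}.$$
Applying this on both sides proves (d).

(e) Write $m,\Delta,\beta$ for $m_s,\Delta_s,\beta_s$. Let $u$ and $v$ range over $1/2$-nets of the unit spheres of $\mathbb R^A$ and $\mathbb R^H$, of sizes at most $5^{|A|}$ and $5^{|H|}$. Put $z=Y_{H^c}Y_H^+v$. It suffices, up to a factor of $4$, to bound $u^\top W^{Q_t}_{A,H^c}z$.

Split $z=z'+z''$, where $z'$ keeps the $m$ coordinates of largest absolute value. By (c), $\|z'\|\le\beta$, and hence $\|z''\|_\infty\le\beta/\sqrt m$. By (d), the part $z'$ contributes at most $c\ell^{3/2}\sqrt\Delta\,\beta$.

For $z''$, apply (2) with $G=uz''^\top$, $b^2=\Delta\beta^2/m$ and $x=cm\ell$. The row condition ensures $\|G^{Q_t}\|_F\le b$. There are $e^{O(m\ell)}$ choices of $(t,A,H,u,v)$, so the contribution is at most $c\sqrt{\Delta\ell}\,\beta$ for all of them. The total is at most $c\ell^{3/2}\sqrt{\Delta m\ell/D_2}\le c\ell\sqrt d$. ∎

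#### Hiding the perturbation

Fix a graph $Q$. For integrable random variables, write $\Gamma\simeq\Gamma'$ if $\mathrm E[\varphi\Gamma]=\mathrm E[\varphi\Gamma']$ for every bounded function $\varphi$ of the seeds and of $M^Q$. For matrices, the relation is meant entrywise. Clearly $W\simeq W^Q$.

**Lemma 4** *If $v$ is a bounded function of $(x_l)_{l\ne i}$, then*
$$\delta^{-1}\sum_lW^Q_{il}\langle x_l,v\rangle\simeq8D_1\langle x_i,v\rangle .$$
*The same holds with $y$ and $D_2$ in place of $x$ and $D_1$.*

*Proof.* Condition on everything except $x_i$ and the entries $W_{il}$ with $\{i,l\}\in Q$. Then $M^Q$ is determined by the Gaussian linear forms $\langle x_i,x_l\rangle/(8D_1)+\delta W_{il}$. The difference of the two sides is a centered linear form in the same variables. Its covariance with the $l$-th form is $\langle x_l,v\rangle-\langle x_l,v\rangle=0$, so it is independent of all of them. ∎

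**Lemma 5** *On the random matrix $M$, $\ \mathrm EF_N\ge\big(n^2/(6d^2\ell^3)\big)^N$.*

*Proof.* Fix $t\le N$, and write $Q^-=Q_{t-1}$ and $Q=Q_t$. Split $[n]$ into two fixed halves. Let $J_1$ and $J_2$ be the vertices of each half whose degree in $Q^-$ is at most $d$. By (1), each has size $(1/2-o(1))n$. Let $\Gamma$ equal $W/\delta$ on the positions of $J_1\times J_2$ outside $Q^-$, and zero elsewhere. We bound $\mathrm E[F_{t-1}\langle\zeta_t,\Gamma\rangle]$ from both sides.

*Step 1: unbiasedness makes the correlation large.* When $M\in\mathcal K_n$, averaging over the $t$-th seed replaces $\zeta_t$ by $\Pi_tM\Pi'_t$. Making this replacement everywhere changes the expectation by at most $n^{O(1)}L^Ne^{-d/2}=o(1)$, by Cauchy–Schwarz and Lemma 3.

Given $X,Y$ and the seeds and answers of the first $t-1$ calls, the entries of $W$ outside $Q^-$ remain independent standard Gaussians. Each position $(i,j)$ in the support of $\Gamma$ therefore contributes
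$$(\Pi_t)_{ii}(\Pi'_t)_{jj}+(\Pi_t)_{ij}(\Pi'_t)_{ij}$$
to the conditional mean of $\langle\Pi_tM\Pi'_t,\Gamma\rangle$. The sum is at least $(|J_1|-2kN)(|J_2|-2kN)-Nq-n\ge n^2/5$. Thus
$$\mathrm E[F_{t-1}\langle\zeta_t,\Gamma\rangle]\ge\frac{n^2}5\mathrm EF_{t-1}-o(1).\tag{3}$$

*Step 2: an equivalent test matrix.* Treat $Q^-\subseteq Q$ as fixed graphs. We construct $R\simeq\Gamma$, supported on $J_1\times J_2$. We start from $\delta^{-1}(W^Q-W^{Q^-})$ on this set, which is equivalent to $\Gamma$, and modify it block by block.

Let $g(i)$ be the degree of $i$ in $Q\setminus Q^-$, so that $\sum_ig(i)\le2d^3$. Give $i\in J_1\cup J_2$ level $0$ if $g(i)\le d$, and level $\infty$ if $g(i)>d^2$. Otherwise give it the level $s\ge1$ with $2^{s-1}d<g(i)\le2^sd$. For finite $s\ge1$, at most $m_s$ vertices have level $s$ or more, and those of level $s$ have degree at most $\Delta_s$ in $Q$.

Partition $J_1\times J_2$ into $O(\ell)$ blocks according to the smaller of the two levels and the side that attains it, assigning ties to $J_1$. Up to transposition, each block is $A\times B$, where $A$ has a single level $s$ and $B$ has levels at least $s$.

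* **Level $\infty$.** Leave the block unchanged. It has at most $2d$ rows and columns.

* **Level $0$.** For $i\in A$, let $S$ be its set of neighbors in $Q$, so that $|S|\le2d$. For $j\in S$, let $v_{ij}$ be column $j$ of $X_S^+$. Lemma 4 gives $W_{ij}/\delta\simeq8D_1\langle x_i,v_{ij}\rangle$. Use the right side as $R_{ij}$ on the pairs of $Q\setminus Q^-$ in the block. The other entries stay zero.

* **Level $1\le s<\infty$.** Let $H$ consist of $B$ and all vertices outside $A$ that have more than $\Delta_s$ neighbors in $A$ in the graph $Q$. Then $H\cap A=\emptyset$ and $|H|\le2m_s$. Moreover, $A\times H^c$ has at most $\Delta_s$ positions of $Q$ in each row and column. Applying Lemma 4 to each $i\in A$ and each column of $Y_H^+$ gives
$$\delta^{-1}W^Q_{A,H}\simeq8D_2Y_AY_H^+-\delta^{-1}W^Q_{A,H^c}Y_{H^c}Y_H^+ .\tag{4}$$
Let $R_{A,B}$ be the columns $B$ of the right side, minus $\delta^{-1}W^{Q^-}_{A,B}$.

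We make a replacement only when the relevant $X_S$ or $Y_H$ satisfies the singular value bound in Lemma 3(b). This condition does not involve $x_i$ or $y_i$, respectively. Its indicator can therefore be included in $v$, which makes $v$ bounded, as Lemma 4 requires.

Now return to the random graphs. For fixed $G^-\subseteq G$, the event $\{Q_{t-1}=G^-,Q_t=G\}$ is determined by the seeds and $M^G$. On this event, so is $F_{t-1}\zeta_t$. Summing over $(G^-,G)$ yields
$$\mathrm E[F_{t-1}\langle\zeta_t,\Gamma\rangle]=\mathrm E[F_{t-1}\langle\zeta_t,R\rangle]\le\mathrm E[F_t\|R\|].\tag{5}$$
If $\mu$ is the largest absolute entry of $X,Y,W$, the construction gives $\|R\|\le n^{O(1)}(1+\mu)^2$. In particular, $\mathrm E\|R\|^2\le n^{O(1)}$, and $\|R\|\le n^{O(1)}$ on $\mathcal E$.

*Step 3: the norm of $R$.* Recall that $\delta^{-1}\le12d^{3/2}$. On $\mathcal E$, Lemma 3(d) bounds the blocks of level $\infty$ and the terms $\delta^{-1}W^{Q^-}_{A,B}$ by $cd^2\ell^{3/2}$. Parts (c) and (e) bound the two terms in (4) by $c\sqrt{D_2m_s\ell}\le cd^2\ell^{3/2}$ and by $cd^2\ell$.

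Level $0$ needs one more event. When a pair $\{i,j\}$ is first read, orthogonalize $x_j$ against the vectors $x_l$ of the earlier neighbors $l$ of $i$. Call the component of $x_i$ along the resulting unit vector an *innovation* of $i$. It is zero if no new direction results.

Given all variables except $x_i$, the queries are adaptive linear measurements of $x_i$. So given also the earlier answers, each innovation is standard Gaussian or zero. Let $\mathcal E_t$ be the event that all squared innovations during call $t$ are at most $c_1\ell$. Given the seeds and answers of the first $t-1$ calls, $\mathcal E_t$ fails with probability at most $2n^{2-c_1/2}$.

For a new neighbor $j$ of $i$, the vector $v_{ij}$ lies in the row span of $X_S$ and is orthogonal to the vectors of all neighbors in $Q^-$. Thus $\langle x_i,v_{ij}\rangle$ is unchanged when $x_i$ is replaced by its projection onto the directions added during call $t$. On $\mathcal E_t$, this projection has squared norm at most $c_1\ell g(i)$. On $\mathcal E$, we have $\|X_S^+\|^2\le4/D_1$. A block of level $0$ therefore has squared Frobenius norm at most
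$$64D_1^2\cdot\frac4{D_1}\cdot c_1\ell\sum_ig(i)=O(c_1d^4\ell^3).$$
Summing over the $O(\ell)$ blocks, $\|R\|=O(d^2\ell^{5/2})\le d^2\ell^3$ on $\mathcal E\cap\mathcal E_t$, for any fixed $c_1$ and large $n$.

*Step 4: the recursion.* On $\mathcal E\setminus\mathcal E_t$ we have $F_t\|R\|\le n^{O(1)}F_{t-1}$, with an exponent that does not depend on $c_1$. For a large enough constant $c_1$, this event contributes at most $\mathrm EF_{t-1}$ to (5). The complement of $\mathcal E$ contributes at most $n^{O(1)}L^Ne^{-d/2}=o(1)$. Combining with (3),
$$d^2\ell^3\,\mathrm EF_t\ge\left(\frac{n^2}5-1\right)\mathrm EF_{t-1}-o(1),$$
uniformly in $t$. Since $F_0=1$ and $n^2\ge6d^2\ell^3$, induction gives $\mathrm EF_t\ge\frac{n^2}{6d^2\ell^3}\mathrm EF_{t-1}\ge1$. ∎

#### Completing the proof

Suppose that $\psi_K(k)<\lambda k$ for every $K\in\mathcal K_n$ with $\operatorname{rank}\widehat K=1$. Applying Lemma 2 conditionally on $M$, and using Lemma 3(a), we get
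$$\mathrm EF_N\le(cnk)^N+L^Ne^{-d}=(cnk)^N+o(1).$$
Lemma 5 and the definition of $k$ give $\mathrm EF_N\ge(nk\ell/6)^N$. These bounds contradict each other for large $n$. Hence the required $K$ exists, and Lemma 1 proves Theorem 1. ∎

### Proof of Theorem 2

Let $m=\lceil(n/\tau^2)^{1/3}\rceil$. The assumption on $n$ gives $4/\tau^2\le m\le n$. Let $P$ project onto the orthogonal complement of the top $m$ eigenvectors of $K$. Since $\operatorname{tr}K=n$, we have $\|PK\|\le n/m$ and $\|PK\|_F^2\le n^2/m$. We first control the $2m$-th singular value of the iterates, and then their rank.

For $Z=\sum_j\sigma_ju_jv_j^\top$ in SVD form, put $\theta_j=\|Pu_j\|^2+\|Pv_j\|^2/m$, and define
$$\Psi(Z)=\|PZ\|_F^2+\frac1m\|ZP\|_F^2=\sum_j\sigma_j^2\theta_j,\qquad h(Z)=\sum_j\sigma_j\theta_j .$$
We use four facts.

1. Since $\sum_j\|(I-P)u_j\|^2\le m$, we have $h(Z)\ge\sum_{j>m}\sigma_j\ge m\,\sigma_{2m}(Z)$.
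2. By the definition of shrinkage, $\Psi(Z'_{t+1})\ge\Psi(Z_{t+1})+2\eta_t\lambda h(Z_{t+1})$.
3. We have $\mathrm E\|P\xi\|_F^2=n\|PK\|_F^2\le n^3/m$ and $\|\xi\|_F^2\le n^3$. Hence $\mathrm E\Psi(\xi)\le2n^3/m$.
4. By the arithmetic–geometric mean inequality,
$$\langle Z,PKP\rangle\le\frac nm\sum_j\sigma_j\|Pu_j\|\|Pv_j\|\le\frac n{2\sqrt m}h(Z)\le\frac\lambda4h(Z).$$

Expand the quadratic form $\Psi(Z'_{t+1})$. Because $P$ commutes with $K$, the cross term has conditional mean $2\eta_t(1-\eta_t)(1+1/m)\langle Z_t,PKP\rangle$. Writing $\Psi_t=\mathrm E\Psi(Z_t)$ and $h_t=\mathrm Eh(Z_t)$, we obtain
$$\Psi_{t+1}+2\eta_t\lambda h_{t+1}\le(1-\eta_t)^2\Psi_t+\eta_t(1-\eta_t)\lambda h_t+2\eta_t^2n^3/m .$$
Multiply by $t(t+1)^2$, and use $t(t-1)^2\le(t-1)t^2$:
$$t(t+1)^2\Psi_{t+1}+4\lambda t(t+1)h_{t+1}\le(t-1)t^2\Psi_t+2\lambda(t-1)t\,h_t+8tn^3/m .$$
Summing over $t$ gives
$$\sum_{t=1}^Tt(t+1)h_{t+1}\le\frac{2n^3T(T+1)}{m\lambda}.\tag{6}$$

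Next let $\Phi(Z)=\sum_j\omega_j\sigma_j(Z)$, where $\omega_j=0$ for $j\le2m$, $\omega_j=1$ for $j\ge3m$, and $\omega_j$ is linear in between. Since $\xi_t$ has rank one, interlacing gives $\sigma_{j+1}(Z'_{t+1})\le(1-\eta_t)\sigma_j(Z_t)$. Hence
$$\Phi(Z'_{t+1})\le(1-\eta_t)\sum_j\omega_{j+1}\sigma_j(Z_t)\le(1-\eta_t)\big(\Phi(Z_t)+\sigma_{2m}(Z_t)\big).$$
Shrinkage lowers $\Phi$ by at least $\eta_t\lambda(r_{t+1}-3m)$. Multiplying by $t(t+1)$,
$$t(t+1)\Phi(Z_{t+1})+2\lambda t(r_{t+1}-3m)\le(t-1)t\big(\Phi(Z_t)+\sigma_{2m}(Z_t)\big).$$
Sum over $t$, take expectations, and use fact 1 and (6):
$$\sum_{t=1}^Tw_t\,\mathrm Er_{t+1}\le3m+\frac{2n^3}{m^2\lambda^2}\le5m .$$
Finally, $r_1=0$, $a_t=1$ and $w_{t+1}\le2w_t$, so $\bar r_T\le10m+1$. ∎

### Proof of Proposition 1

Let $\|\cdot\|_{(r)}$ denote the sum of the $r$ largest singular values. Then
$$\|Z_{t+1}\|_*+\eta_t\lambda r_{t+1}=\|Z'_{t+1}\|_{(r_{t+1})}\le(1-\eta_t)\|Z_t\|_*+\eta_t\|\xi_t\|_{(r_{t+1})}.$$
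Unrolling gives
$$\lambda\sum_tw_t\,\mathrm Er_{t+1}\le\sum_tw_t\,\mathrm E\|\xi_t\|_{(r_{t+1})},\tag{7}$$
which proves the first claim.

For the second claim, we use the matrix Bernstein inequality (Tropp 2012, Theorem 1.6). Let $S_p$ be independent centered $n\times n$ matrices with $\|S_p\|\le b$, and suppose that both $\|\sum_p\mathrm ES_pS_p^\top\|$ and $\|\sum_p\mathrm ES_p^\top S_p\|$ are at most $v$. Then
$$\Pr\Big[\big\|\textstyle\sum_pS_p\big\|\ge x\Big]\le2n\exp\left(-\frac{x^2/2}{v+bx/3}\right).$$
Here $b=2n^2/q$ and $v=n^3/q$. So $\|\xi-K\|\le\lambda/2$, except with probability $2ne^{-\tau^2q/(12n)}\le2n^{-3}$. We always have $\|\xi-K\|\le2n^2$. Therefore
$$\mathrm E\|\xi_t\|_{(r_{t+1})}\le n+\mathrm E\big[r_{t+1}\|\xi_t-K\|\big]\le n+\frac\lambda2\mathrm Er_{t+1}+4 .$$
Substituting into (7) and using $n\ge4$ gives $\sum_tw_t\mathrm Er_{t+1}\le4/\tau$. ∎
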